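# The Price of Learning in Robust Budget Management: From $\sqrt T$ to $T^{3/5}$ Regret in Segmented Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget management system should secure a fraction $c$ of the offline optimum on every input, and should also learn to do well on typical traffic. We determine how well the second goal can be met subject to the first, measuring regret against *the best $c$-competitive algorithm that knows the traffic distribution*.

Impressions are divisible, scores lie in $\{0\}\cup[1,\theta]$, and allocations are irrevocable. There is a fixed number of campaign segments with budgets proportional to the horizon $T$, each made of equal campaigns with budgets at most $\sqrt T$. Typical traffic is i.i.d., treats the campaigns of a segment alike, and has a top score that exceeds 1 by a constant on average. Worst-case traffic is unrestricted.

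Let $c^*$ be the optimal competitive ratio and $\varepsilon=c^*-c$. We give a deterministic algorithm that is $c$-competitive on every input and has regret $O(\min\{T^{3/5},T^{1/2}\varepsilon^{-1/4}\}\sqrt{\log T})$. For all sufficiently small $\varepsilon\ge0$, we prove a lower bound that matches up to the logarithmic factor, already with two segments. Keeping the optimal guarantee therefore costs regret $\tilde\Theta(T^{3/5})$, while conceding any fixed amount of it restores $\tilde O(\sqrt T)$.

## 1 INTRODUCTION

Online platforms spend the budgets of sponsored campaigns one impression at a time. Primal-dual pacing protects them against arbitrary traffic, but can waste a constant fraction of the value on ordinary days. Online learning is nearly optimal on stationary traffic, but does not provide the optimal worst-case ratio.

Moor et al. [1] propose to place a learner inside a primal-dual environment. The learner anticipates budget utilisation, and the environment restricts its decisions in order to keep a worst-case guarantee. Their experiments show better average value. This leaves the underlying question open: *can a learner reach the best average value that the guarantee permits, and how fast?*

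The natural benchmark is the best of all algorithms with the required competitive ratio, chosen with knowledge of the distribution. Competing with it takes an environment that forbids only what the guarantee itself forbids. It also takes a learner that copes with decisions forced on it before the distribution is known.

We solve this problem for the segmented markets and distributions described in the abstract. Our contributions are:

- **An exact environment.** One explicit convex inequality is sufficient for an allocation to have a $c$-competitive continuation. On traffic that respects segments it is also necessary, up to a constant times the largest campaign budget (Statements 1 and 2).
- **A learner that competes with every $c$-competitive algorithm.** It keeps the ratio $c$ with no additive loss, for every $c\le c^*$, and has regret $O(\Lambda\sqrt{\log T})$ (Statement 4), where
$$\Lambda=\min\{T^{3/5},\;T^{1/2}\varepsilon^{-1/4}\},\qquad \varepsilon=c^*-c.\tag{1}$$
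At $\varepsilon=0$ we read $\Lambda=T^{3/5}$.
- **A matching lower bound.** For small $\varepsilon$, regret $\Omega(\Lambda)$ is unavoidable. This holds even on distributions where an informed $c$-competitive algorithm comes within $O(\sqrt T)$ of the offline optimum (Statement 5).

The exponent has a simple source. At the optimal ratio, the guarantee can force the platform to accept $T^{3/5}$ mediocre impressions by time $T^{4/5}$. These belong in a segment that will have $T^{3/5}$ spare budget at the end, and $T^{4/5}$ samples are just too few to identify that segment.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 develops the algorithm, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the Appendix.

## 2 RELATED WORK

**Approximation Algorithms.** Exponential pacing curves come from online matching and ad allocation [2, 3]. Ma and Simchi-Levi [5] found the optimal ratio $c^*$ for scores in a known range. Our curve at $c=c^*$ is a rescaling of theirs. Our adversary adapts their extension of the triangular instance of [4]. The new point is that this adversary is essentially optimal from an arbitrary intermediate allocation, which turns a competitive analysis into a characterisation.

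**Allocation with Predictions.** Trade-offs between following advice and staying robust are studied in [6–9]. The closest of these in technique, by Lindermayr et al. [9], maintains a sufficient safety reserve for each supply vertex. These works bound a worst-case consistency ratio, and do not identify the best robust policy for a given input.

Balseiro et al. [10] do identify it, by a linear program, for a single resource and given advice. Their work is the closest precedent for our benchmark. We treat many campaigns, and the distribution must be learned during the run. Mirrokni et al. [11] study simultaneous adversarial and stochastic ratios for AdWords, again in the worst case over inputs.

**Online Learning Approaches.** Without a prescribed competitive ratio, dual mirror descent has regret $O(\sqrt T)$ [12]. Its adversarial guarantee depends on the ratio of supply to budgets. Tracking target rates with multiplicative weights is an established technique [13, 14], which we use as a subroutine. Conservative and anytime-competitive learning [15, 16] constrain the learner relative to one baseline policy. Our constraint involves the offline optimum of every possible continuation. We know of no earlier regret bound against all $c$-competitive algorithms for allocation among several budgets.

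## 3 FORMAL MODEL & PRELIMINARIES

A *market* is a finite set of campaigns $j$ with positive integer budgets $B_j$. Fix $\theta>1$. An *impression* is a vector $v$ of scores $v_j\in\{0\}\cup[1,\theta]$, and we write $v^{\max}=\max_jv_j$. This is the fractional form of the model in [1], with scores divided by their minimum $\Pi=1/\theta$.

On seeing $v$, an algorithm irrevocably chooses $a\ge0$ with $\sum_ja_j\le1$. It earns $v\cdot a$ and spends $a_j$ from budget $j$. Budgets may not be exceeded. We write $A$ for the value earned so far, $Q_j$ for the spend, and $x_j=Q_j/B_j$ for the utilisation.

### 3.1 Offline Setting: The Benchmarks

Let $\mathrm{OPT}(H)$ be the largest value of a feasible allocation of the impression sequence $H$.

**Definition 1.** An algorithm is *$c$-competitive* if its expected value is at least $c\cdot\mathrm{OPT}(H)$ for every fixed finite sequence $H$, of any length.

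The mean allocation of a randomised algorithm is a deterministic fractional algorithm with the same expected value. We may thus assume that algorithms are deterministic, and our benchmark and lower bound also cover randomised integral algorithms.

**Definition 2.** A *segmented market* has $M$ segments. Segment $j$ consists of campaigns with a common budget $b_j$, and has total budget $B_j\ge\rho T$, where $\rho\in(0,1]$. Let $\bar b=\max_jb_j$. An impression is *regular* if its scores are constant within each segment. A distribution $D$ on regular impressions is *admissible* if $\mathbb E_D(v^{\max}-1)^+\ge\gamma$, where $\gamma>0$.

Definition 1 still ranges over all sequences, regular or not. For regular sequences we work in the *merged market*, whose $M$ campaigns are the segments. We implement its allocations by splitting them evenly within segments.

Let $V_c(D)$ be the supremum, over $c$-competitive algorithms, of the expected value on $T$ independent draws from $D$. The *regret* of an algorithm is $V_c(D)$ minus its own expected value on those draws. Our learner knows the market, $T$, $\theta$, $\rho$, $\gamma$ and $c$, but not $D$.

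Constants, including those in $O(\cdot)$, depend only on $M,\theta,\rho,\gamma$. In particular, they do not depend on $c$. The letter $C$ denotes a constant that may change from line to line.

### 3.2 Online Setting: Primal-Dual Approximation

Let $c^*\in(0,1-1/e)$ solve $1-c\ln\theta+\ln(1-c)=0$. This is the best ratio achievable as the number of campaigns grows [5]. Fix $c\in(0,c^*]$ and put
$$x_0=1-c\ln\theta,\qquad x_1=x_0+\ln(1-c).$$
For $x\in[0,1]$, define
$$p(x)=\begin{cases}e^{x-x_0},&x\le x_0,\\ e^{(x-x_0)/c},&x\ge x_0,\end{cases}\qquad P(x)=\begin{cases}p(x)-(1-c),&x\le x_0,\\ c\,p(x),&x\ge x_0,\end{cases}\qquad\Psi=\max\{P,0\}.$$

Then $P'=p$, and $p$ increases from $p(0)\le1-c$ to $p(1)=\theta$. The function $\Psi$ is convex and $\theta$-Lipschitz, vanishes exactly on $[0,x_1]$, and has $\Psi(1)=c\theta$. Differentiating in $c$ gives
$$\varepsilon\le x_1\le(e+\ln\theta)\,\varepsilon,\qquad x_0\ge x_0^*:=-\ln(1-c^*)>c^*.\tag{2}$$

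A *primal-dual step* on $v$ chooses the feasible $a$ that maximises
$$v\cdot a-\sum_jB_j\,P\big((Q_j+a_j)/B_j\big).$$

## 4 COMBINING AN EXACT PRIMAL-DUAL ENVIRONMENT WITH ONLINE LEARNING

We first describe which allocations the guarantee permits. We then plan within that set, and finally track the plans online.

### 4.1 An Exact Primal-Dual Environment

Let $u(v,\lambda)=\max_j(cv_j-\lambda_j)^+$, and let $\Psi(x)$ denote the vector $(\Psi(x_j))_j$. The *reserve* of a history $H$ at spend $Q$ is
$$R(H,Q)=\min_{\lambda\ge\Psi(x)}\Big\{B\cdot\lambda+\sum_{v\in H}u(v,\lambda)\Big\}.\tag{3}$$
By linear programming duality,
$$R(H,Q)=\max_y\Big\{c\cdot\mathrm{val}(y)+\sum_j(B_j-Y_j)\Psi(x_j)\Big\},\tag{4}$$
where $y$ ranges over feasible offline allocations of $H$, with value $\mathrm{val}(y)$ and spend $Y$. Each unit of budget left free by the offline solution is thus a future liability, priced by the algorithm's own utilisation.

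The *slack* is $S(H,Q,A)=A-R(H,Q)$. By (4), $S\ge0$ implies $A\ge c\cdot\mathrm{OPT}(H)$. Also by (4), for regular histories and even splits, the slack is the same in the merged and actual markets.

**Statement 1.** *In every market, the slack is initially zero and no primal-dual step decreases it. Hence, from any allocation with $S\ge0$, primal-dual steps earn at least $c\cdot\mathrm{OPT}$ in total on every continuation.*

**Statement 2.** *In a segmented market, after every regular history $H$, the segment totals of every $c$-competitive algorithm satisfy*
$$S(H,Q,A)\ge-2\theta M\bar b,$$
*where the slack is computed in the merged market.*

*Proof.* See Appendix A.1. □

### 4.2 Online Learning Perspective

Let $F$ be a distribution on regular impressions. For $\omega=(\omega_0,\dots,\omega_M)$ in the probability simplex, put
$$\Gamma_F(\omega)=\mathbb E_F\max_j(\omega_0v_j-\omega_j)^+.$$
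The spend and value rates attainable up to an error $\delta$ form the convex set
$$K(F,\delta)=\Big\{(r,\alpha)\in[0,1]^M\times[0,\theta]:\ \omega_0\alpha-\sum_{j\ge1}\omega_jr_j\le\Gamma_F(\omega)+\delta\ \text{ for all }\omega\Big\}.$$
The *anticipated slack* of $z=(Q,A)$ at time $t$ is
$$\sigma_F(t,z)=A-\min_{\lambda\ge\Psi(x)}\{B\cdot\lambda+t\,\mathbb E_Fu(v,\lambda)\}.$$
If $F$ is the empirical distribution of $H$ and $t=|H|$, this is the true slack.

Set $C_1=1+M\theta$ and $\delta_i=C_0\sqrt{(\ln T)/i}$, for a large constant $C_0\ge\theta$. Let $F_i$ be the empirical distribution of the first $i$ impressions. *Plan $i$* is a path $z^i_s=(Q^i_s,A^i_s)$, $s=0,\dots,T$, that maximises $A^i_T$ subject to $z^i_0=0$, $Q^i_T\le B$, and
$$z^i_s-z^i_{s-1}\in K(F_i,\delta_i),\qquad\sigma_{F_i}(s,z^i_s)\ge-3C_1T\delta_i-2\theta M\bar b\qquad(1\le s\le T).\tag{5}$$
If there is no such path, we use the zero path.

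This is a convex program of size polynomial in $M$ and $T$. Indeed, by the minimax theorem, the inequalities defining $K(F_i,\delta)$ say that some allocation of the sample has mean value at least $\alpha-\delta$ and mean spends at most $r_j+\delta$. We assume that convex programs are solved exactly.

Early plans rest on few samples, so we limit the influence of each one. Let
$$\tau=\big\lfloor\max\{T^{4/5},\ \rho T\sqrt\varepsilon/2\}\big\rfloor,\qquad\Delta=\Lambda\sqrt{\ln T}+\bar b.$$
Note that $T/\sqrt\tau=O(\Lambda)$ and $\Lambda\ge\sqrt T$. The *reference path* is
$$\bar z_s=(\bar Q_s,\bar A_s)=\begin{cases}\frac1\tau\sum_{i\le s}z^i_\tau,&s\le\tau,\\[3pt] \frac1\tau\sum_{i\le\tau}z^i_s,&s\ge\tau.\end{cases}\tag{6}$$
Each of the first $\tau$ steps moves in the direction of the newest plan's position at time $\tau$. Afterwards, the path follows the average plan. Computing $\bar z_s$ needs only the first $s$ impressions.

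**Statement 3.** *For $T$ larger than a constant, with probability at least $1-1/T$:*

1. *$\bar Q_s\le B$ for all $s$, and $\bar A_T\ge V_c(D)$;*
2. *$\bar z_s-\bar z_{s-1}\in K(D,\delta'_s)$ for numbers $\delta'_s\ge0$ with $\sum_s\delta'_s=O(\Delta)$;*
3. *$\sigma_D(s,\bar z_s)\ge-O(\Delta)$ for all $s$.*

*Proof.* See Appendix A.2. □

### 4.3 Constrained Weights Update

Algorithm 1 tracks the reference path with exponential weights. The ratios $\omega_j/\omega_0$ are its pacing coefficients. It uses $n=\lceil C_2\Delta\rceil$, $\beta=C_3\Delta/T$ and $\eta=1/(\theta\sqrt T)$, where $C_2$ and $C_3$ are fixed in the proof.

> **Algorithm 1: Primal-Dual Allocation with Averaged Plans.**
>
> Maintain two simulated allocations in the merged market, each with its own copy of the budgets.
>
> **Simulation I.** Take primal-dual steps on the first $n$ impressions. On impression $v$ at time $n+s$:
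>
> 1. Put $(r_s,\alpha_s)=\bar z_s-\bar z_{s-1}$ and $\omega_{s,k}\propto\exp(\eta\sum_{i<s}d_{i,k})$ for $k=0,\dots,M$.
> 2. Let $\hat a_s$ give the whole impression to a segment maximising $v_j-\omega_{s,j}/\omega_{s,0}$ if this bid is positive. Otherwise let $\hat a_s=0$.
> 3. Record $d_{s,0}=\alpha_s-v\cdot\hat a_s$ and $d_{s,j}=\hat a_{s,j}-r_{s,j}$.
> 4. Allocate $\hat a_s$, truncated to the simulation's remaining budgets.
>
> **Simulation II.** Always take primal-dual steps.
>
> **Environment.** Propose $(1-\beta)$ times the allocation of I plus $\beta$ times that of II. Execute the proposal if the impression is regular, the time is at most $T$, and the resulting slack is nonnegative. Otherwise, use primal-dual steps in the actual market for this and all later impressions.

If $T$ is bounded by a constant, or $\Delta$ exceeds a suitable constant fraction of $T$, we use primal-dual steps throughout.

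**Statement 4 (upper bound).** *For every segmented market and every $c\in(0,c^*]$, Algorithm 1 is $c$-competitive on every sequence. For every admissible distribution, its regret is*
$$O\Big(\min\{T^{3/5},\,T^{1/2}\varepsilon^{-1/4}\}\sqrt{\log T}+\bar b\Big).$$

*Proof.* See Appendix A.3. □

## 5 LIMITS OF LEARNING

### 5.1 Two Segments

**Statement 5 (lower bound).** *For every $\theta>1$ there are positive constants $\rho,\gamma,\varepsilon_0,\kappa_*,C,T_0$ with the following property. Let $T\ge T_0$ and $0\le c^*-c\le\varepsilon_0$. Take any market with two segments, $B_1=B_2\in[\rho T,2\rho T]$ and $\bar b\le\sqrt T$. Then there are admissible distributions $D_1,D_2$ such that:*

1. *$V_c(D_i)\ge\mathbb E_{D_i}\mathrm{OPT}-C\sqrt T$ for $i=1,2$;*
2. *every $c$-competitive algorithm has regret at least $\kappa_*\Lambda$ under one of them.*

*Proof.* See Appendix A.4. □

Each segment receives private impressions of score $\theta$, almost exactly enough to exhaust its budget. Both also receive shared impressions of a lower score, which the platform would like to reject. We tune their frequency so that rejecting them all makes the slack dip to $-m$ and then recover.

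The slack is approximately quadratic in time. Its minimum therefore occurs by time $O(T\sqrt{\varepsilon+m/T})$, and Statement 2 forces $\Omega(m)$ acceptances by then. One segment has $\Theta(m)$ spare budget, but identifying it takes $\Omega(T^2/m^2)$ samples. Equating the two times gives $m\asymp\Lambda$.

### 5.2 Discussion

**The transition.** For $\varepsilon=T^{-\alpha}$ with fixed $\alpha>0$, the minimax regret in the markets of Statement 5 has exponent $\frac12+\frac14\min\{\alpha,\frac25\}$. Part 1 of that statement shows that the excess over $\sqrt T$ is a cost of learning under the guarantee. On these distributions, the guarantee alone costs only $O(\sqrt T)$.

**Learning is needed.** On the same distributions, plain primal-dual steps accept every shared impression during an initial constant fraction of the horizon, by Lemma 1 below. Each acceptance lowers the attainable total $2\theta B_1$ by a constant. Their regret is therefore linear.

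**A few large campaigns.** Consider a market of $M$ campaigns with $B_j\ge\rho T$. Call a rule *split-invariant* if it is defined on all markets and its totals are unchanged when campaigns are cut into identical unit-budget copies. Apply Statement 4 to the cut market, where $\bar b=1$. This gives a $c$-competitive algorithm for the original market with regret $O(\Lambda\sqrt{\log T})$ against every split-invariant $c$-competitive rule.

## 6 CONCLUSIONS

In segmented markets with admissible i.i.d. traffic, one algorithm can keep the optimal worst-case ratio and learn the best average value compatible with it. We determined the regret up to a factor $\sqrt{\log T}$, including its dependence on a small concession in the ratio.

Our results do not cover distributions whose top score is almost always at the minimum, or segments with budgets $o(T)$. They also do not cover comparison with rules tailored to a few large campaigns that cannot be split. We leave these cases open.

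## REFERENCES

[1] D. Moor, P. Berglund, H. Karlbom, Z. Dai, K. Kretschman, and M. Lalmas, "Optimising budget management via primal-dual approximation with constrained polynomial weights update," 2025.

[2] N. Buchbinder, K. Jain, and J. Naor, "Online primal-dual algorithms for maximizing ad-auctions revenue," *ESA*, 2007.

[3] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, "AdWords and generalized online matching," *Journal of the ACM*, 2007.

[4] R. Karp, U. Vazirani, and V. Vazirani, "An optimal algorithm for on-line bipartite matching," *STOC*, 1990.

[5] W. Ma and D. Simchi-Levi, "Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios," *Operations Research*, 2020.

[6] M. Mahdian, H. Nazerzadeh, and A. Saberi, "Online optimization with uncertain information," *ACM Transactions on Algorithms*, 2012.

[7] F. Spaeh and A. Ene, "Online ad allocation with predictions," *NeurIPS*, 2023.

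[8] D. Choo, B. Jin, and Y. Shin, "Learning-augmented online bipartite fractional matching," arXiv:2505.19252, 2025.

[9] A. Lindermayr, N. Megow, and L. Paul, "Consistency–robustness tradeoffs for online bipartite allocation with multiple stages," arXiv:2609.15837, 2026.

[10] S. Balseiro, C. Kroer, and R. Kumar, "Single-leg revenue management with advice," arXiv:2202.10939, 2022.

[11] V. Mirrokni, S. Oveis Gharan, and M. Zadimoghaddam, "Simultaneous approximations for adversarial and stochastic online budgeted allocation," *SODA*, 2012.

[12] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Operations Research*, 2023.

[13] N. Devanur, K. Jain, B. Sivan, and C. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *Journal of the ACM*, 2019.

[14] S. Agrawal and N. Devanur, "Fast algorithms for online stochastic convex programming," *SODA*, 2015.

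[15] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári, "Conservative bandits," *ICML*, 2016.

[16] J. Yang, P. Li, T. Li, A. Wierman, and S. Ren, "Anytime-competitive reinforcement learning with policy prior," *NeurIPS*, 2023.

[17] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory of Computing*, 2012.

## A APPENDIX

### A.1 Proofs for the Environment

We record three consequences of (3). The first two also hold for $\sigma_F$, with $t$ in place of $|H|$.

**(F1)** The slack is concave in $(Q,A)$ and nonincreasing in $Q$. Raising a spend by $q$ lowers it by at most $\theta q$.

Concavity holds because the constraint $\lambda\ge\Psi(x)$ is jointly convex. For the last claim, replace an optimal $\lambda$ by $\max\{\lambda,\Psi(x')\}$, where $x'$ is the new utilisation. This increases no term $u(v,\lambda)$, and increases $B\cdot\lambda$ by at most $\sum_jB_j(\Psi(x'_j)-\Psi(x_j))$.

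**(F2)** If $|H|\le\min_jB_j$, the minimum in (3) is attained at $\lambda=\Psi(x)$. The objective is then nondecreasing in every $\lambda_j$.

**(F3)** The slack does not depend on the order of $H$. Adding an unallocated impression lowers it by an amount in $[0,\theta]$. Adding $v$ with allocation $a$ gives, by the same replacement of $\lambda$,
$$S'-S\ \ge\ v\cdot a-\sum_jB_j\big(\Psi(x'_j)-\Psi(x_j)\big)-u(v,\Psi(x')).\tag{7}$$

**Proof of Statement 1.** The initial slack is zero because $\Psi(0)=0$. For a primal-dual step, the optimality conditions give $u_0\ge0$ such that:

- $v_j-p(x'_j)\le u_0$ for all $j$ (for an exhausted campaign, because $p(1)=\theta$);
- $v_j-p(x'_j)\ge u_0$ whenever $a_j>0$;
- $u_0=0$ if $\sum_ja_j<1$.

Increments of $\Psi$ are at most those of the convex function $P$. Hence
$$v\cdot a-\sum_jB_j\big(\Psi(x'_j)-\Psi(x_j)\big)\ge\sum_ja_j\big(v_j-p(x'_j)\big)\ge u_0.$$

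Every score $v_j$ satisfies $(cv_j-\Psi(x))^+\le(v_j-p(x))^+$. This is clear for $v_j=0$. For $v_j\ge1$ and $x\le x_0$, we have $cv_j-P(x)=v_j-p(x)-(1-c)(v_j-1)$. For $x\ge x_0$, we have $cv_j-\Psi(x)=c(v_j-p(x))$. Thus $u(v,\Psi(x'))\le u_0$, and (7) gives $S'\ge S$. □

**Lemma 1 (early steps create slack).** *Let $\xi<x_0$.*

*(a) If $v$ is allocated in full and all resulting utilisations are at most $\xi$, then $S'-S\ge v\cdot a-cv^{\max}-(1-c)-\xi$.*

*(b) If a primal-dual step on $v\ne0$ ends with all utilisations at most $\xi$, it allocates $v$ in full and $v\cdot a\ge v^{\max}-\xi$.*

*Proof.* Since $p'\le1$ on $[0,x_0]$, we have $p(\xi)\le p(0)+\xi\le1-c+\xi$. Part (a) follows from (7). In (b), $u_0\ge v^{\max}-p(\xi)>0$, so the allocation is full. Every campaign used has $v_j\ge u_0+p(0)\ge v^{\max}-\xi$. □

Consequently, take an impression together with the allocation it received in a step as in (b). Add it to *any* history and allocation such that the utilisations remain at most $\xi$. The slack rises by at least
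$$g(v):=(v^{\max}-1)^+/e-2\xi.\tag{8}$$
This also holds for $v=0$, which is left unallocated and changes nothing.

**Proof of Statement 2.** We first construct a continuation against $n\ge1$ campaigns, each of budget $b$, whose mean utilisation is at least $x$. Put $q=p(x)$ and
$$\nu(\varphi)=\min\{\theta,\max\{1,q/\varphi\}\}.$$

Initially all $n$ campaigns are active. In rounds $i=n,n-1,\dots,1$, send $b$ impressions with score $\nu(i/n)$ for the $i$ active campaigns and zero for all others. Then deactivate a uniformly random active campaign. An offline solution with these $n$ budgets free earns $b\sum_i\nu(i/n)$, by giving each round to the campaign deactivated after it.

Let $m_i\le b$ be the expected amount that the algorithm gives to active campaigns in round $i$. Given the past, the last survivor is uniform among the active campaigns. Its budget constraint therefore yields $bx+\sum_im_i/i\le b$. Since $\nu(\varphi)\le q/\varphi+(1-q/\varphi)^+$, the algorithm's expected gain is at most
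$$qnb(1-x)+b\sum_i(1-qn/i)^+.$$

The function $f(\varphi)=c\nu(\varphi)-(1-q/\varphi)^+$ is nonincreasing, with total variation at most $\theta$. Thus $c$ times the offline gain exceeds the expected online gain by at least
$$nb\Big(\int_0^1f-q(1-x)\Big)-\theta b.\tag{9}$$

The expression in parentheses equals $P(x)$:

- If $q\ge1$, then $\int\nu=q+q\ln(\theta/q)$ and $1-x=c\ln(\theta/q)$. The expression is $cq$.
- If $q<1$, then $\int\nu=1+q\ln\theta$, $\int(1-q/\varphi)^+=1-q+q\ln q$, and $1-x=c\ln\theta-\ln q$. The expression is $q-(1-c)$.

Now let $y$ attain (4) in the merged market. Because $H$ is regular, its spend $Y_j$ can be placed on any $\lceil Y_j/b_j\rceil$ campaigns of segment $j$. Place it on those that the algorithm has used least. The other $n_j$ campaigns have mean utilisation at least $x_j$, and $n_jb_j\ge B_j-Y_j-b_j$.

Apply the continuation to these campaigns, one segment after another, whenever $n_j\ge1$ and $\Psi(x_j)>0$. By (9), segment $j$ contributes a shortfall of at least $(B_j-Y_j)\Psi(x_j)-2\theta b_j$. A skipped segment contributes zero, which also satisfies this bound. Averaging the competitive guarantee over the random continuation gives
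$$A\ge c\cdot\mathrm{val}(y)+\sum_j(B_j-Y_j)\Psi(x_j)-2\theta\sum_jb_j.\qquad\square$$

### A.2 Proofs for the Reference Path

The next lemma bounds the cost of replacing the beginning of a plan by a straight line. It determines the choice of $\tau$.

**Lemma 2.** *Suppose $\tau\le\rho T/2$, and let $z=(Q,A)$ have $0\le Q_j\le\tau$. For $\varphi\in[0,1]$,*
$$\sigma_D(\varphi\tau,\varphi z)\ge\varphi\,\sigma_D(\tau,z)-\frac{\theta\tau^2}{\rho T}.$$
*The last term can be omitted if $\tau\le\rho T\sqrt\varepsilon/2$.*

*Proof.* By (F2), for $t\le\tau$ the minimum in the definition of $\sigma_D(t,z)$ equals
$$\max_y\Big\{ct\,\mathbb E[v\cdot y(v)]+\sum_j(B_j-t\bar y_j)\Psi(x_j)\Big\}.$$
Here $y(v)\ge0$, $\sum_jy_j(v)\le1$, and $\bar y=\mathbb Ey(v)$. Take a maximiser for $(\varphi\tau,\varphi z)$ and use it also at $(\tau,z)$. This gives $\varphi\sigma_D(\tau,z)-\sigma_D(\varphi\tau,\varphi z)\le\sum_jJ_j$, where
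$$J_j=(B_j-\varphi\tau\bar y_j)\Psi(\varphi x_j)-\varphi(B_j-\tau\bar y_j)\Psi(x_j).$$
Convexity gives $\Psi(\varphi x_j)\le\varphi\Psi(x_j)$. Hence $J_j\le\tau\bar y_j\Psi(x_j)\le\bar y_j\theta\tau^2/(\rho T)$, which proves the first claim.

For the second claim, $J_j\le0$ if $\varphi x_j\le x_1$. Otherwise, convexity and $\Psi(x_1)=0$ give
$$\Psi(\varphi x_j)\le\frac{\varphi x_j-x_1}{x_j-x_1}\Psi(x_j)\le\Big(\varphi-(1-\varphi)\frac{x_1}{x_j}\Big)\Psi(x_j).$$
Using $x_j\le\tau/B_j$ and $\tau\le B_j/2$, we obtain
$$J_j\le(1-\varphi)\Psi(x_j)\Big(\tau-\frac{x_1B_j^2}{2\tau}\Big).$$
This is nonpositive, because $x_1\ge\varepsilon$ and $\tau^2\le\varepsilon B_j^2/4$. □

**Proof of Statement 3.** For large $T$ we have $\tau\le\rho T/2$.

*Concentration.* Let $\mathcal E$ be the event that, for every interval $I$ of arrival times, its empirical distribution $F_I$ satisfies
$$\|\Gamma_{F_I}-\Gamma_D\|_\infty\le\delta_{|I|}.$$
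The integrand defining $\Gamma$ lies in $[0,\theta]$ and is $\theta$-Lipschitz in $\omega$. Hoeffding's inequality and a union bound over the intervals and a $1/T$-net give $\Pr(\mathcal E)\ge1-1/T$ for large $C_0$.

The minimum defining $\sigma_F$ can be restricted to $\lambda\in[0,\theta]^M$. Rescaling $(c,\lambda)$ into the simplex gives
$$|\sigma_F(t,z)-\sigma_{F'}(t,z)|\le C_1t\,\|\Gamma_F-\Gamma_{F'}\|_\infty.\tag{10}$$

*Every competitor is feasible.* Take any $c$-competitive algorithm. Let $z_s$ be its segment totals under $D$, and put $z^*_s=\mathbb Ez_s$. Every allocation satisfies
$$\omega_0\,v\cdot a-\sum_{j\ge1}\omega_ja_j\le\max_j(\omega_0v_j-\omega_j)^+,$$
so the increments of $z^*$ lie in $K(D,0)$. Concavity, Statement 2 and (10) give
$$\sigma_D(s,z^*_s)\ge\mathbb E\,\sigma_D(s,z_s)\ge-2\theta M\bar b-C_1s(\delta_s+\theta/T)\ge-2\theta M\bar b-2C_1T\delta_T.$$
On $\mathcal E$, the path $z^*$ therefore satisfies (5) for every $i$. It follows that each plan has
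$$A^i_T\ge V_c(D),\qquad z^i_s-z^i_{s-1}\in K(D,2\delta_i),\qquad\sigma_D(s,z^i_s)\ge-4C_1T\delta_i-2\theta M\bar b.\tag{11}$$

*Averaging.* Part 1 is now immediate. Note that
$$\frac T\tau\sum_{i\le\tau}\delta_i\le2T\delta_\tau=O(\Delta).\tag{12}$$
For $s\le\tau$, the increment of $\bar z$ is $z^s_\tau/\tau\in K(D,2\delta_s)$. For $s>\tau$, it belongs to $K(D,4\delta_\tau)$. This proves part 2.

For $s\ge\tau$, part 3 follows from concavity, (11) and (12). For $1\le s<\tau$, apply Lemma 2 with $\varphi=s/\tau$ to $\frac1s\sum_{i\le s}z^i_\tau$. Concavity and (11) give
$$\sigma_D(s,\bar z_s)\ge-\frac{4C_1T}\tau\sum_{i\le s}\delta_i-2\theta M\bar b-\mathrm{err}.$$
If $\rho T\sqrt\varepsilon/2\ge T^{4/5}$, then $\mathrm{err}=0$. Otherwise $\mathrm{err}\le\theta T^{3/5}/\rho$ and $\Lambda=\Omega(T^{3/5})$. In both cases the right-hand side is $-O(\Delta)$. □

### A.3 Proof of Statement 4

Proposals are convex combinations of feasible allocations, so they respect the budgets. The environment keeps the slack nonnegative, and Statement 1 applies after a switch. This proves competitiveness on every sequence.

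When the algorithm uses primal-dual steps throughout, the regret bound is trivial. In the remaining case, put
$$\xi=\min\{\gamma/(4e),\,x_0^*/2\},\qquad t_0=\lfloor\xi\rho T\rfloor.$$
We may assume that $T$ is large, $n\le t_0$ and $\beta\le1$. Until time $t_0$, every allocation has utilisations at most $\xi$. Admissibility gives $\mathbb Eg(v)\ge g_0:=\gamma/(2e)$ for the function in (8).

Write $v^t$ for the impression at time $t$. We work on $\mathcal E$ and on the event that, for all applicable $k$,
$$\sum_{t\le k}g(v^t)\ge g_0k-C\sqrt{T\ln T},\tag{13}$$
$$\sum_{s\le k}\Big(\Gamma_D(\omega_s)-\max_j(\omega_{s,0}v^{n+s}_j-\omega_{s,j})^+\Big)\le C\sqrt{T\ln T}.\tag{14}$$
The weights $\omega_s$ are determined before $v^{n+s}$ arrives. By the Hoeffding and Azuma inequalities, all these events hold with probability $1-O(1/T)$.

**Step 1: tracking.** The entries of $d_s$ lie in $[-\theta,\theta]$. For $\eta\le1/\theta$, the exponential weights bound [17] states that
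$$\max_i\sum_{s\le k}d_{s,i}\le\sum_{s\le k}\omega_s\cdot d_s+\frac{\ln(M+1)}\eta+\eta\theta^2k.$$
By the choice of $\hat a_s$ and Statement 3(2),
$$\omega_s\cdot d_s\le\delta'_s+\Gamma_D(\omega_s)-\max_j(\omega_{s,0}v^{n+s}_j-\omega_{s,j})^+.$$
Let $\hat z_s=(\hat Q_s,\hat A_s)$ be the totals of the untruncated allocations $\hat a_1,\dots,\hat a_s$. Using (14), we get
$$\hat Q_{s,j}\le\bar Q_{s,j}+C\Delta,\qquad\hat A_s\ge\bar A_s-C\Delta.\tag{15}$$
This constant does not depend on $n$ or $\beta$.

**Step 2: Simulation I has nonnegative slack until $t_0$.** For $t\le n$ this is Statement 1. Let $n<t\le t_0$ and $s=t-n$. No truncation has occurred yet.

Consider only impressions $n+1,\dots,t$ and their allocations. By (10), (15), (F1) and Statement 3(3), their slack is at least $-C'\Delta$, with $C'$ independent of $n$. Now add the first $n$ impressions with the allocations they received. The order is irrelevant by (F3). By (8) and (13), this adds at least $g_0n-C\sqrt{T\ln T}$. We choose $C_2$ so that this quantity is at least $C'\Delta$.

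**Step 3: Simulation I loses only $O(\Delta)$ later.** Since $\bar Q_s\le B$, (15) shows that the total amount truncated in each segment is at most $n+C\Delta$. At time $t=n+s$, Simulation I thus has spends at most $\bar Q_{s,j}+O(\Delta)$ and value at least $\bar A_s-O(\Delta)$.

Moreover, $\sigma_D(t,\cdot)\ge\sigma_D(s,\cdot)-\theta n$. By (10), (F1) and Statement 3(3), its slack is at least $-C''\Delta$ for every $t\le T$. Its final value is at least $\bar A_{T-n}-O(\Delta)\ge V_c(D)-O(\Delta)$.

**Step 4: the environment never switches.** Simulation II has nonnegative, nondecreasing slack. By (8) and (13), that slack is at least $g_0\xi\rho T/2$ from time $t_0$ on.

By concavity, the proposed mixture has nonnegative slack up to $t_0$. After $t_0$, its slack is at least $-C''\Delta+\beta g_0\xi\rho T/2$. This is nonnegative for $C_3=2C''/(g_0\xi\rho)$.

All proposals are therefore executed, and their total value is at least $V_c(D)-O(\Delta)-\beta\theta T$. The exceptional events add $O(1)$ to the expected regret. □

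### A.4 Proof of Statement 5

In this proof, constants depend only on $\theta$. Put
$$w=\frac{1+\theta}2,\qquad\rho=\frac{c^*}{100},\qquad\gamma=2\rho(\theta-1),\qquad B=B_1=B_2,\qquad h=\frac BT.$$
Assume $\varepsilon_0\le c^*/2$. Let
$$\xi=\min\Big\{\frac{x_0^*}2,\frac{w-1}{2e}\Big\},\qquad\kappa_1=\frac{w-1}{2e},\qquad t_0=\lfloor\xi B\rfloor.$$
By Lemma 1(a), allocating an impression $(w,w)$ in full raises the slack by at least $\kappa_1$, provided utilisations stay at most $\xi$.

For a small constant $\kappa_0$, set
$$m=\kappa_0\Lambda,\qquad\mu=m/T,\qquad\delta=2\mu/\kappa_1,\qquad\chi=\sqrt{\varepsilon+\mu}.$$
We fix $\kappa_0$ first, in Step 4. We then take $\varepsilon_0$ small and $T_0$ large. This makes $\chi$ as small, and $m/\sqrt T$ as large, as needed.

Under $D_1$, impressions have the following distribution.

| Scores | $(\theta,0)$ | $(0,\theta)$ | $(w,w)$ | $(0,0)$ |
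|---|---|---|---|---|
| Probability | $h-\delta$ | $h+\delta$ | $\ell$ | the remainder |

The distribution $D_2$ exchanges the segments. We call the first two types *private* and the third *shared*. The probability $\ell$ will be slightly above
$$\ell_0=\frac{2h(1-c)(\theta-1)}{cw}\le0.16.$$
Both distributions are then well defined and admissible.

**Step 1: choosing $\ell$.** Define
$$\Phi(x)=2h\big[\theta(1-c)x-(1-x)\Psi(x)\big]-\ell x\,(cw-\Psi(x))^+.$$
We claim that there are a constant $\kappa>0$ and a choice $\ell\in[\ell_0,\ell_0+C\chi]$ such that
$$\min_{[0,1]}\Phi=-\mu,\qquad\Phi(x)\ge\kappa x^2\quad\text{for }x\ge C\chi.\tag{16}$$

At $\ell=\ell_0$ the function is
$$\Phi_0(x)=2h\Big[(1-c)x\Big(1+(\theta-1)\min\Big\{1,\frac{\Psi(x)}{cw}\Big\}\Big)-(1-x)\Psi(x)\Big].$$

For $x\le x_0$, use $\Psi(x)\le(1-c)(e^x-1)$ and $(1-x)(e^x-1)\le x-x^2/2$. These give $\Phi_0(x)\ge h(1-c)x^2$.

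For $x\ge x_0$, we have $\Psi=cp$ with $1\le p\le\theta$, and
$$1+(\theta-1)\min\{1,p/w\}\ge1+(\theta-1)p/\theta\ge p.$$
Hence $\Phi_0(x)\ge2hp(x)(x-c)\ge2h(x_0^*-c^*)$. Together, the two cases give $\Phi_0(x)\ge2\kappa x^2$ on $[0,1]$ for some constant $\kappa>0$.

For $x\le x_0$ we also have $(1-c)(x-x_1)\le\Psi(x)\le\min\{x,c\}$. With (2), this gives $\Phi_0(x)\le C(\varepsilon+x^2)$. For $\ell=\ell_0+\zeta$, it follows that
$$\Phi(\chi)\le C\chi^2-\zeta\chi\,c(w-1).$$
This is at most $-\mu$ when $\zeta$ is a large enough constant times $\chi$. The minimum of $\Phi$ is continuous in $\zeta$ and equals zero at $\zeta=0$. So it equals $-\mu$ for some $\zeta\le C\chi$. Finally, $\Phi(x)\ge2\kappa x^2-\theta\zeta x$, which proves (16).

**Step 2: the slack of rejecting all shared impressions.** The *base allocation* accepts private impressions while budget remains and rejects shared ones. Let $S^0_t$ be its slack at time $t$.

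Let $N_1,N_2,L$ be the counts of the three nonzero types at time $t$. Let $Z$ be the maximum, over $t\le T$, of the sum of their absolute deviations from their means. Doob's inequality gives $\mathbb EZ^2\le CT$.

Put $Q_j=\min\{N_j,B\}$. Substituting $\lambda=\Psi(x)$ in (3) gives $S^0_t\ge\tilde S_t$, where
$$\tilde S_t=\sum_{j=1}^2\big[\theta Q_j-B\Psi(x_j)-N_j(c\theta-\Psi(x_j))\big]-L\big(cw-\min_j\Psi(x_j)\big)^+.$$
By (F2), equality holds for $t\le B$. This expression is $C$-Lipschitz in $(N_1,N_2,L)\in[0,T]^3$, and it equals $T\Phi(t/T)$ at $(ht,ht,\ell t)$. Therefore
$$|\tilde S_t-T\Phi(t/T)|\le C(\delta t+Z).$$

For $t\le C\chi T$, the term $C\delta t$ is $O(\chi m)$, which is at most $m/4$ for small $\chi$. For larger $t$, it is at most $\kappa t^2/(2T)$, because $\delta=O(\chi^2)$. Let $t^*$ be $T$ times a minimiser of $\Phi$, rounded up. Then $t^*\le C\chi T\le B$, and (16) gives a constant $\kappa'>0$ with
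$$S^0_t\ge-2m-CZ\quad(t\le T),\qquad S^0_t\ge\kappa'T-CZ\quad(t_0<t\le T),\tag{17}$$
$$S^0_{t^*}\le-\tfrac34m+C(Z+1).\tag{18}$$

**Step 3: an informed algorithm.** By symmetry, consider $D_1$. Let $\bar V=2\theta B-(\theta-w)\delta T$.

Suppose an allocation gives an amount $G_2$ of shared impressions to segment 2. With $N_1$ now counted at time $T$, its value is at most
$$\big[\theta B-(\theta-w)G_2\big]+\big[wB+(\theta-w)N_1\big].$$
Its expected value is thus at most
$$\bar V-(\theta-w)\,\mathbb EG_2.\tag{19}$$
In particular, $\mathbb E\,\mathrm{OPT}\le\bar V$.

The informed algorithm acts as follows.

- It accepts private impressions while budget remains. These are primal-dual steps.
- Up to time $t_0$, it gives a shared impression to segment 1 if fewer than $\delta T$ have been accepted, or if rejection would make the slack negative. These steps raise the slack.
- It rejects every other shared impression, provided the slack stays nonnegative.
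- If that proviso fails, or an impression outside the support arrives, it switches permanently to primal-dual steps in the actual market.

Its slack is always nonnegative, so it is $c$-competitive.

Suppose it has accepted $G$ shared impressions before time $t\le t_0$. Rejecting the current one would leave slack at least $S^0_t+\kappa_1G$. To see this, delete those $G$ impressions from the base allocation's history, which cannot lower the slack, and add them back allocated. By (17), a forced acceptance is possible only when $G<\delta T+CZ$.

Also, at least $\ell_0t_0-Z\ge\delta T-Z$ shared impressions arrive by time $t_0$. The number $G$ accepted by then therefore satisfies $|G-\delta T|\le C(Z+1)$.

After $t_0$, the spend exceeds that of the base allocation by at most $G$, and the value is lower by at most $\theta G$. The slack after a rejection is thus at least
$$S^0_t-2\theta G\ge\kappa'T-C(m+Z+1).$$
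A switch requires $Z=\Omega(T)$, which has probability $O(1/T)$. Without a switch, the final value is
$$wG+\theta\min\{N_1,B-G\}+\theta\min\{N_2,B\}\ge\bar V-C(Z+1).$$
Hence $V_c(D_i)\ge\bar V-C\sqrt T$ for $i=1,2$. This proves part 1.

**Step 4: an uninformed algorithm.** Fix any $c$-competitive algorithm. Let $G'_j$ be the amount of shared impressions that it gives to segment $j$ by time $t^*$.

Its slack at that time is at most $S^0_{t^*}+w(G'_1+G'_2)$. Indeed, by (F1), spending budget on shared impressions cannot lower the reserve, and rejecting private impressions cannot raise the slack. Statement 2 and (18) now give
$$w(G'_1+G'_2)\ge\tfrac34m-C(Z+1)-4\theta\sqrt T.$$
Let $E_j$ be the event $G'_j\ge m/(4w)$. Since $m/\sqrt T$ is large, Markov's inequality gives $\Pr_{D_1}(E_1\cup E_2)\ge0.9$.

These events depend only on the first $t^*$ impressions. The relative entropy between the two laws of those impressions is
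$$t^*\cdot2\delta\ln\frac{h+\delta}{h-\delta}\le C\chi T\mu^2\le C\big(\sqrt\varepsilon\,T\mu^2+T\mu^{5/2}\big)\le C\big(\kappa_0^2+\kappa_0^{5/2}\big),$$
where the last step uses (1). Choose $\kappa_0$ so that, by Pinsker's inequality, the total variation distance is at most $0.1$.

Either $\Pr_{D_1}(E_2)\ge0.45$, or $\Pr_{D_1}(E_1)\ge0.45$ and hence $\Pr_{D_2}(E_1)\ge0.35$. Under one of the two distributions, the oversubscribed segment therefore receives at least $m/(12w)$ shared impressions in expectation. By (19), its mirror image and Step 3, the regret under that distribution is at least
$$\frac{(\theta-w)\,m}{12w}-C\sqrt T\ \ge\ \frac{(\theta-w)\,\kappa_0}{24w}\,\Lambda.$$
This proves part 2. □
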